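\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\title{\bf Testing for Alphas in Conditional Factor Models with Endogenous Delisting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High dimensional alpha tests are commonly applied to the securities that survive the sample period. This paper finds, up to constants, the minimax boundary for detecting $s$ mispriced securities among $N$ over $T$ periods when survival is endogenous. Each security is delisted with probability at most a fixed $\epsilon>0$, by an unknown rule that may use all past returns and the next $\ell\ge1$ unrecorded ones. With $V=\sqrt N+N\sqrt{\ell/T}$, the boundary for $T$ times the squared norm of the standardized alphas is $s\log(\ee V/s)$ if $s\le V$ and $s^{1/3}V^{2/3}$ otherwise. The smallest detectable root mean square alpha is therefore of order $T^{-1/2}\min(N,T/\ell)^{-1/6}$, against $T^{-1/2}N^{-1/4}$ in a balanced panel. The lower bound holds for Gaussian errors and known loadings. The test that attains it controls size in finite samples, allows unknown time-varying loadings of bounded variation, and needs no error moments. It assumes symmetric errors that are independent over time and weakly dependent across securities, alphas with regular time profiles that do not change sign, a condition on the factor path, and $\log N\le cT$. Not knowing $s$ costs at most an iterated logarithm. For Gaussian errors and known loadings we also find the exact curve that replaces the Ingster--Donoho--Jin boundary.
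\end{abstract}

\noindent{\it Keywords:} Alpha tests, Conditional factor model, Detection boundary, Sparse alternatives, Survivorship bias

\section{Introduction}

Testing a factor pricing model amounts to testing whether its alphas vanish. The test of \citet{GRS} requires fewer securities $N$ than periods $T$. For larger cross-sections, \citet{PY} developed a sum-type test for dense alternatives and \citet{FLLM} a maximum-type test for sparse ones. \citet{MLST} allowed alphas and loadings to vary over time. In that conditional model, \citet{MFW} added a maximum-type test and combined it with the sum-type test, in order to have power whatever the number of mispriced securities. Recent work treats heavy tails \citep{ZW}, serial dependence \citep{FMW} and, in the static model, intermediate norms \citep{ZMF}.

The promise of these tests is that many securities together reveal alphas too small to be seen in any one of them. In a balanced Gaussian panel the size of this gain is known \citep{Ingster,Baraud,DJ,CCT}. Let $\bm\delta$ be the vector of standardized alphas, with at most $s$ nonzero entries. Detection requires $T\|\bm\delta\|^2$ to be of order
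\begin{equation}\label{classical}
s\log(\ee\sqrt N/s)\quad\text{if }s\le\sqrt N,\qquad \sqrt N\quad\text{if }s>\sqrt N .
\end{equation}

Panels of individual securities are not balanced, however. In their applications, \citet{MFW} discard the Chinese stocks with missing observations and use 400 securities that stayed in the S\&P 500 throughout. Securities leave for reasons related to their returns. Keeping only survivors biases estimated alphas \citep{BGIR,BGR}. Keeping the histories of the others causes a different bias \citep{Linn}, and the return that triggers a delisting is often missing \citep{Shumway}. \citet{GOS} allow unbalanced panels, but take the observation indicators to be independent of the errors. In statistics, \citet{CGWY} study Gaussian mean testing when whole observation vectors are truncated, and \citet{MVBWS} study minimax estimation under nonignorable missingness. Neither concerns many series that are each cut off at their own endogenous time. We know of no earlier result on how much of the gain in \eqref{classical} remains in that case.

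This paper answers the question. We let each security leave with probability at most a fixed $\epsilon$, under an unknown rule that may look $\ell$ periods beyond the last recorded return. The case $\ell=1$ is a missing delisting return, and $\ell=T$ includes panels of survivors. We prove that \eqref{classical} is replaced by
\begin{equation}\label{rate}
\psi(s,V)=\begin{cases}s\log(\ee V/s),& s\le V,\\ s^{1/3}V^{2/3},& s>V,\end{cases}
\qquad\text{where}\quad V=\sqrt N+N\sqrt{\ell/T}.
\end{equation}
The lower bound holds with independent Gaussian errors and known loadings, so the loss is due to delisting alone. The upper bound holds in a conditional model with unknown loadings of bounded variation. It requires symmetric, serially independent and weakly cross-dependent errors, alphas with regular profiles of constant sign, a condition on the factor path, and $\log N\le cT$.

Formula \eqref{rate} has three consequences for worst-case power. First, a panel of survivors gains nothing in rate from its cross-section against dense alternatives: the root mean square alpha must be of order $T^{-1/2}$, as for a single security. Second, keeping the delisted histories restores a polynomial gain, but its exponent is $1/6$ rather than $1/4$. Third, this gain stops at $N\asymp T/\ell$. One missing return per delisted security is enough to cap it in the regime $N>T$ for which high dimensional tests are designed.

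The test that attains \eqref{rate} uses the paths of the returns, and not only the estimated alphas. Its component for dense alternatives is the profit of a momentum strategy, whose horizon becomes \emph{shorter} as the alphas become smaller. A version that does not use $s$ loses at most an iterated logarithm, and loses only a constant once $N\ell\ge T\log\log N$.

Section \ref{sec:lower} describes the model and states the lower bound. Section \ref{sec:test} constructs the adaptive test. Section \ref{sec:gauss} gives the exact constant in the Gaussian case and shows what delisting does to the usual sum-type statistic. Section \ref{sec:conc} concludes, and the Appendix contains the proofs.

The following notation is used throughout. For a vector, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ is the number of nonzero entries. We write $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$ and $x_+=x\vee0$. The relation $x\asymp y$ means that $x/y$ lies between two positive constants. The indicator function is $I(\cdot)$, Euler's number is $\ee$, and $\KL$ is the Kullback--Leibler divergence.

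\section{The Detection Boundary}\label{sec:lower}

\subsection{Econometric Framework and Delisting Rules}

Excess returns follow the conditional factor model
\begin{equation*}
R_{it}=\alpha_{it}+\bm\beta_{it}'\bm f_t+e_{it},\qquad i=1,\dots,N;\ t=1,\dots,T.
\end{equation*}
We condition on the factors, the alphas and the loadings, and write $\bm e_t=(e_{1t},\dots,e_{Nt})'$. Security $i$ is recorded up to a random date $\tau_i\in\{0,\dots,T\}$, and it \emph{survives} if $\tau_i=T$. The data are the factors and the records $(\tau_i,R_{i1},\dots,R_{i\tau_i})$, $i\le N$.

Fix constants $M\ge5$ and $\kappa,\epsilon\in(0,1)$, and an integer $p\ge2$. The integer $\ell$ is arbitrary in $\{1,\dots,T\}$. When $N\le T$ we also allow $\ell=0$. Divide the dates into consecutive \emph{cells} of length $p$, ignoring any remainder. Call a cell \emph{regular} if $\|\bm f_t\|\le M$ on it and the origin lies in the convex hull of its factor returns. Let $(\mathcal F_t)_{t\ge0}$ be a filtration with $\mathcal F_t=\mathcal F_T$ for $t>T$.

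\begin{assumption}\label{A1}
Every interval of $\lceil T/M\rceil$ dates contains at least $\kappa T$ regular cells.
\end{assumption}

\begin{assumption}\label{A2}
(i) $\bm e_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. (ii) For some unknown $\sigma_i>0$, each $e_{it}/\sigma_i$ has a symmetric density that is at most $M$ everywhere and at least $1/M$ on $[-1,1]$. (iii) For every $t$ and all nonnegative measurable functions $F_i$,
\[
\E\prod_{i=1}^N F_i(e_{it})\le\prod_{i=1}^N\{\E F_i(e_{it})^M\}^{1/M}.
\]
\end{assumption}

\begin{assumption}\label{A3}
For every $i$: (i) $\sum_{t<T}\|\bm\beta_{i,t+1}-\bm\beta_{it}\|\le M\sigma_i$; (ii) $\alpha_{it}=\sigma_i\delta_ig_{it}$, where $T^{-1}\sum_tg_{it}=1$, $0\le g_{it}\le M$, and $g_{it}\ge1/M$ on some interval of $\lceil T/M\rceil$ dates.
\end{assumption}

\begin{assumption}\label{A4}
For every $i$: (i) $\{\tau_i\le t\}\in\mathcal F_{t+\ell}$ for all $t\ge0$; (ii) $\Pp(\tau_i<T)\le\epsilon$.
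\end{assumption}

Assumption \ref{A1} can be checked from the data. With one factor and $p=2$, a cell is regular if its two factor returns have opposite signs and are not extreme. For stationary strongly mixing factors, the assumption holds for small $\kappa$ with probability tending to one, provided that a cell is regular with positive probability.

Assumption \ref{A2} requires no moments, but it does require symmetry, which \citet{MFW} do not. By H\"older's inequality, part (iii) holds if the securities form independent groups of size at most $M$. By Theorem 1 of \citet{CDP}, it holds for a Gaussian vector whose correlation matrix has largest eigenvalue at most $M$, and hence for any vector with such a Gaussian copula.

Assumption \ref{A3}(i) covers loadings with bounded derivatives and also allows breaks. In part (ii), $\delta_i$ is the standardized average alpha and $g_{it}$ is an unknown time profile. Constant profiles and the linear profile simulated by \citet{MFW} are included.

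Assumption \ref{A4} lets the delisting rule depend on the parameters, the whole factor path and the returns of all securities. The rule may differ between securities, and exits may be arbitrarily dependent. If $\ell=0$, each $\tau_i$ is a stopping time. If $\ell=T$, part (i) is no restriction, and a panel of survivors is the case $\tau_i\in\{0,T\}$.

Among the specifications that satisfy Assumptions \ref{A2}--\ref{A4}, we test
\begin{equation*}
H_0:\ \bm\delta=\bm0\qquad\text{against}\qquad H_1(s,\rho):\ \|\bm\delta\|_0\le s,\ \ \|\bm\delta\|\ge\rho .
\end{equation*}
Thus $H_0$ says that the model prices every security at every date. \citet{MFW} use the larger null that only the time averages of the alphas vanish. Our lower bounds apply to that null as well, but our size guarantees are for $H_0$. The \emph{Gaussian benchmark} is the submodel with known loadings, constant alphas, $\sigma_i=1$ and independent $N(0,1)$ errors. In it we may take the loadings to be zero.

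\subsection{The Lower Bound}

Our first main result shows that no test works below \eqref{rate}.

\begin{theorem}\label{T1}
Let $\gamma\in(0,1)$. There is $c>0$, depending only on $(\epsilon,\gamma)$, such that the following holds for all $N,T,\ell$ as above, all $1\le s\le N$ and every factor path. If $T\rho^2\le c\,\psi(s,V)$, then every test $\phi$ satisfies
\[
\sup_{H_0}\E(\phi)+\sup_{H_1(s,\rho)}\E(1-\phi)\ge1-\gamma .
\]
This remains true within the Gaussian benchmark and, when $\ell=T$, for panels of survivors.
\end{theorem}

The delisting rule behind the cube root has a simple reading. A security with positive alpha tends to leave after a good run, as in a takeover, and one with negative alpha after a bad run, as in a failure. The two tendencies can be balanced so that, among the remaining securities, past returns say nothing about the sign of alpha. Suppose that a fraction $\pi$ of the alphas equal $\pm a/\sqrt T$ with $a$ small. Balancing at $K$ dates costs an exit probability of order $a\sqrt K$, so $K\asymp a^{-2}$ is affordable. It reduces the information per security from $\pi^2a^4$ to $\pi^2a^4/K\asymp\pi^2a^6$.

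This rule uses only a security's own recorded past. It does harm because it is unknown and differs between securities, a point related to \citet{RR}. The proof hides it by giving the null hypothesis the same observable exit hazard, a device familiar from competing risks \citep{Tsiatis}. The term $N\sqrt{\ell/T}$ comes from a second mechanism, which uses the unrecorded returns. It resembles the bias of order $T^{-1/2}$ that a party can create by aborting a coin flipping protocol with $T$ rounds \citep{CI}.

\section{The Adaptive Test}\label{sec:test}

\subsection{Three Component Statistics}

We construct the test for $\ell\ge1$. If $\ell=0$, use the test for $\ell=1$.

The loadings are removed by local hedging. Let $I_1,\dots,I_{n_0}$ be the regular cells in time order. On each, choose weights $w_t\ge0$, depending only on the factors, with $\sum_{t\in I_k}w_t=1$ and $\sum_{t\in I_k}w_t\bm f_t=\bm0$. Put
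\[
S_{ik}=\sgn\Big(\sum_{t\in I_k}w_tR_{it}\Big),\qquad k=1,\dots,n_0 .
\]
Taking signs removes the need for moments, as in \citet{GL}. Let $L$ be the smallest odd integer not below $\ell$, and let $n=\lfloor n_0/L\rfloor$. Define the \emph{votes}
\[
X_{ij}=\sgn\Big(\sum_{k=(j-1)L+1}^{jL}S_{ik}\Big),\qquad j=1,\dots,n .
\]
Let $t_j$ be the last date of $I_{jL}$, with $t_0=0$. The first $n_i=\max\{j\le n:t_j\le\tau_i\}$ votes of security $i$ are observed.

The first statistic is a smoothed maximum over the survivors. With $B=2pM^3$, it is
\[
G=\sum_{i:\,\tau_i=T}\exp(Z_i^2/4),\qquad Z_i=n_0^{-1/2}\Big(\Big|\sum_{k=1}^{n_0}S_{ik}\Big|-B\Big)_+ .
\]

The second runs a sequential test in the manner of \citet{Wald} on each security and adds up the results. For an integer $1\le x\le n/4$ and $\lambda=\pm\sqrt{x/n}$, let
\[
W_{i0}=1,\qquad W_{ij}=W_{i,j-1}\{1+\lambda X_{ij}I(W_{i,j-1}<\ee^x)\},\qquad P_\lambda=\sum_{i=1}^N(W_{i,n_i}-1).
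\]

The third replaces the sum of squares. Let the horizon $h\le n/2$ be a power of $3$, possibly $1$. Divide the votes into $K=\lfloor n/(2h)\rfloor$ consecutive \emph{rounds} of length $2h$. Let $\xi_{ib}$ be the majority of the first $h$ votes of security $i$ in round $b$, and let $\mathcal J_b$ index the second half of that round. Put
\[
Q_h=\sum_{i=1}^N\sum_{b=1}^K\ \sum_{j\in\mathcal J_b,\ j\le n_i}\xi_{ib}X_{ij}.
\]
This is the profit of a time series momentum strategy \citep{MOP} that holds a unit position until the round ends or the security is delisted. That dispersion in mean returns produces momentum profits is well known \citep{CK}. The point here is that a delisting spoils at most one round per security, so short rounds limit its effect.

\subsection{Adaptive Strategy}

For a constant $D$, reject $H_0$ if any of the following occurs:
\begin{align}
G&\ge DN,\label{rule1}\\
P_\lambda&\ge D\ee^{3x/4}\big(\sqrt N+N/\sqrt n\big)\quad\text{for some $x$ and either sign of $\lambda$},\label{rule2}\\
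Q_h&\ge D\big(\sqrt{Nn\Omega_h}+N\big)\quad\text{for some horizon $h$ in use}.\label{rule3}
\end{align}
The adaptive test $\phi_{\rm adp}$ uses all horizons, with $\Omega_h=\log\log(\ee^\ee n/h)$. The test $\phi_s$ for known $s$ uses only the largest horizon not exceeding $n(V/s)^{2/3}$, with $\Omega_h=1$. A rule with no admissible $x$ or $h$ is omitted. Define
\[
\widetilde V_s=\{N\log\log(\ee^\ee\vee s^2/N)\}^{1/2}+N\sqrt{\ell/T}.
\]

\begin{theorem}\label{T2}
Suppose Assumptions \ref{A1}--\ref{A4} hold, and let $\gamma\in(0,1)$. There are constants $D$ and $C_0$, depending only on $(\gamma,M,p,\kappa)$, such that for every $1\le s\le N$:
\begin{enumerate}
\item[(i)] Under $H_0$, each of $\phi_s$ and $\phi_{\rm adp}$ rejects with probability at most $\gamma$.
\item[(ii)] If $T\ge C_0\log(\ee N)$ and $T\rho^2\ge C_0\psi(s,V)$, then $\phi_s$ has power at least $1-\epsilon-\gamma$ throughout $H_1(s,\rho)$.
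\item[(iii)] If $T\ge C_0\log(\ee N)$ and $T\rho^2\ge C_0\psi(s,\widetilde V_s)$, then $\phi_{\rm adp}$ has power at least $1-\epsilon-\gamma$ throughout $H_1(s,\rho)$.
\end{enumerate}
\end{theorem}

The term $\epsilon$ in the power cannot be removed. Under either hypothesis all records may be empty with probability $\epsilon$, so the two worst-case error probabilities always sum to at least $\epsilon$. Theorems \ref{T1} and \ref{T2} therefore show that the minimax risk falls from nearly $1$ to nearly its smallest possible value at $T\rho^2\asymp\psi(s,V)$. Moreover, $\widetilde V_s\le2V$ if $s\le\sqrt N$ or if $N\ell\ge T\log\log(\ee^\ee\vee N)$. In the latter case the single test $\phi_{\rm adp}$ is rate optimal at every sparsity level. Table \ref{tab} lists the main cases.

\begin{table}[ht]
\centering
\caption{Orders of magnitude at the detection boundary. The first row is the known Gaussian result \eqref{classical}.}\label{tab}
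\medskip
\begin{tabular}{lccc}
\toprule
Panel & Transition in $s$ & $T\rho^2$ above it & $\rho/\sqrt N$ for $s=N$\\
\midrule
No delisting & $\sqrt N$ & $\sqrt N$ & $T^{-1/2}N^{-1/4}$\\
$\ell\le1$, $N\le T$ & $\sqrt N$ & $(sN)^{1/3}$ & $T^{-1/2}N^{-1/6}$\\
$\ell=1$, $N\ge T$ & $N/\sqrt T$ & $(sN^2/T)^{1/3}$ & $T^{-2/3}$\\
Survivors only & $N$ & not applicable & $T^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Gaussian Benchmark}\label{sec:gauss}

\subsection{The Exact Boundary for Sparse Alphas}

In the Gaussian benchmark the constant in the sparse regime can be identified. Fix $\vartheta\in(0,1)$, $r>0$ and $\omega\ge0$. Consider the alternative under which at least $N^{1-\vartheta}$ securities have $|\delta_i|=\sqrt{2r\log(N)/T}$ and all others have $\delta_i=0$.

\begin{theorem}\label{T3}
Consider the Gaussian benchmark under Assumption \ref{A4}. Let $N\to\infty$ with $1\le\ell\le T$ and $T/\ell=N^{\omega+o(1)}$, and put
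\[
r^*=\max\{2\vartheta-1,\ \vartheta-\omega/2\}.
\]
If $r<r^*$, the two worst-case error probabilities of any test sum to at least $1-o(1)$. If $r>r^*$, there are tests, depending on $(\vartheta,r,\omega)$, with size $o(1)$ and worst-case power at least $1-\epsilon-o(1)$.
\end{theorem}

Without delisting, the boundary is $\vartheta-1/2$ for $1/2<\vartheta\le3/4$ and $(1-\sqrt{1-\vartheta})^2$ for $3/4<\vartheta<1$ \citep{Ingster,DJ}. The curve $r^*$ lies strictly above it, however small the fixed $\epsilon$ is. For $1/2<\vartheta\le3/4$ the required squared alpha at least doubles. For a panel of survivors, $r^*=\vartheta$.

\subsection{The Sum-type Statistic on Survivors}

Let $H_0$ hold in the benchmark, with $T$ even. Put $z_i=T^{-1/2}\sum_{t\le T}R_{it}$ and $z_i^*=(T/2)^{-1/2}\sum_{t\le T/2}R_{it}$. Delist security $i$ at date $T/2$ if $z_i^*\in\mathcal E$, where $\mathcal E$ has standard normal probability $\epsilon<1/2$. This rule is a stopping time, and
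\[
\E(z_i^2-1\mid\tau_i=T)=\tfrac12\{\E(z_i^{*2}\mid z_i^*\notin\mathcal E)-1\}.
\]
The right side is negative if $\mathcal E$ is a lower tail and positive if $\mathcal E$ is an interval centred at zero. With known variances, the sum-type statistic on the $N_*$ survivors is $(2N_*)^{-1/2}\sum_{\tau_i=T}(z_i^2-1)$. By the law of large numbers, it tends to $-\infty$ in the first case and to $+\infty$ in the second. Removing the worst performers thus drives its $p$-value to one. In the second case both this test and its Fisher combination with a maximum-type test reject a true model with probability tending to one.

\section{Conclusion}\label{sec:conc}

We have determined the order of the detection boundary for alphas under endogenous delisting, at every sparsity level, and have given a test that attains it under Assumptions \ref{A1}--\ref{A4} when $\log N\le cT$. For large $N$ the boundary is governed by the number of final returns that are lost. Recovering those returns then improves the worst-case rate for root mean square alpha, while adding securities does not.

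Several questions remain. First, our thresholds require upper bounds on $M$ and $\ell$, and their constants are conservative. We have not studied their numerical performance, and a data-driven calibration would be needed in applications. Second, we do not know whether the iterated logarithm in $\widetilde V_s$ is necessary. Third, we have not determined the boundary when $\epsilon\to0$, or when $\ell=0$ and $N/T\to\infty$. Finally, the upper bound does not cover skewed or serially dependent errors, or alphas that change sign.

\section{Appendix}

\subsection{Proof of Theorem \ref{T1}}

\begin{proof}
We work in the Gaussian benchmark, which satisfies Assumptions \ref{A2} and \ref{A3} because $M\ge5$. Delisting rules are randomized by independent uniform variables placed in $\mathcal F_0$.

\step{1} Set up one security with a random type.

Let $\pi=s/(2N)\le1/2$ and $a>0$. A security of type $\theta\in\{0,1,-1\}$ has independent $N(\theta a/\sqrt T,1)$ returns, and $\E_\theta$ denotes expectation over its complete return path. Under the null, $\theta=0$. Under the alternative, the types have probabilities $1-\pi,\pi/2,\pi/2$.

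Take an integer $m$ with $\ell\vee1\le m\le T$. Divide the dates into $K=\lceil T/m\rceil$ consecutive blocks of length at most $m$, and put $u=a\sqrt{m/T}$. For $t$ in block $b$, let $\Lambda_{b,t}^{\pm}$ be the likelihood ratio of type $\pm1$ to type $0$, based on the returns of that block up to $t$. Let $\bar\Lambda_{b,t}=(\Lambda_{b,t}^++\Lambda_{b,t}^-)/2$. We drop $t$ when it is the last date of the block, and put $\underline\Lambda_b=\Lambda_b^+\wedge\Lambda_b^-$.

Under type $0$, $\Lambda_b^\pm=\exp(\pm u_bz-u_b^2/2)$ with $z\sim N(0,1)$ and $u_b\le u$. Hence $\underline\Lambda_b\le1$, and
\begin{equation}\label{LR}
\begin{gathered}
\E_0(1-\underline\Lambda_b)=\Pp(|z|\le u_b)\le u,\qquad \E_0(\Lambda_b^\pm)^2\le\ee^{u^2},\\
\E_0(\bar\Lambda_b-1)^2=\cosh(u_b^2)-1\le u^4\ee^{u^2}.
\end{gathered}
\end{equation}
Define $\Delta=(s/V)\sqrt K\,u^2\ee^{u^2}$.

\step{2} Balance the two signs by stopping times.

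Under the alternative, at the end of each block $b<K$, type $0$ stays and type $\pm1$ stays with probability $\underline\Lambda_b/\Lambda_b^\pm$. The likelihood of a block followed by staying is then $\underline\Lambda_b$ for both signs. Given the past returns and presence at the start of block $b$, the two signs are therefore equally likely, with total probability
\[
\pi_b=\frac{\pi\prod_{k<b}\underline\Lambda_k}{1-\pi+\pi\prod_{k<b}\underline\Lambda_k}\le\pi .
\]
The conditional density of the returns of block $b$ up to $t$, relative to type $0$, is
\[
q_{b,t}=1-\pi_b+\pi_b\bar\Lambda_{b,t}\ge1/2 .
\]
Given also the returns of the whole block, the probability of leaving at its end is $\pi_b(\bar\Lambda_b-\underline\Lambda_b)/q_b$. This is a function of the recorded returns. Under the null, let the security leave with exactly this probability.

By \eqref{LR}, a block end causes an exit with probability at most $u$ for each type under the alternative, and at most $2\pi u\le u$ under the null. All exit probabilities are thus at most $(K-1)u$.

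Let $\Pi_0$ and $\Pi_1$ be the laws of the record under the null and the alternative. The exit decisions have the same conditional laws under both. By the chain rule, and since $\KL$ is at most the $\chi^2$ divergence,
\[
\KL(\Pi_1,\Pi_0)\le\sum_{b=1}^K\pi^2\,\E_0(\bar\Lambda_b-1)^2\le K\pi^2u^4\ee^{u^2}.
\]
If $N\ell\le T$, then $V\le2\sqrt N$, so $N\KL(\Pi_1,\Pi_0)\le\Delta^2$. In that case we use these rules as they stand.

\step{3} If $N\ell>T$, make the two laws equal.

Here $\ell\ge1$ and $V\le2N\sqrt{\ell/T}$. Divide each block into at most $J=\lceil m/\ell\rceil$ segments of length at most $\ell$. Let $q$ and $q'$ be the values of $q_{b,\cdot}$ just before a segment and at its end, with $q=1$ for the first segment of a block. In addition to the rules of Step 2, delist the security just before the segment with probability
\begin{equation}\label{thin}
(1-q/q')_+\ \text{ under the alternative},\qquad (1-q'/q)_+\ \text{ under the null}.
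\end{equation}
This looks at most $\ell$ periods ahead. The rule under the alternative does not depend on the type, so it does not change the conditional probabilities of the types given the record.

Given the record so far, the sub-density of recording the segment, relative to type $0$, is $(q'/q)\{1\wedge(q/q')\}=1\wedge(q'/q)$ under the alternative. It is the same under the null. The probabilities of not recording the segment then agree too, and so $\Pi_0=\Pi_1$.

Each probability in \eqref{thin} is at most $2\pi$ times the absolute increment of $\bar\Lambda_{b,\cdot}$ over the segment. Under type $0$ these increments are martingale differences. So the sum $Y_b$ of their absolute values over block $b$ has $\E_0Y_b^2\le Ju^4\ee^{u^2}$. By the Cauchy--Schwarz inequality and \eqref{LR}, $\E_\theta Y_b\le\sqrt Ju^2\ee^{u^2}$ for every type. Since $KJ\le4T/\ell$, all exit probabilities are at most
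\[
(K-1)u+2\pi K\sqrt J\,u^2\ee^{u^2}\le(K-1)u+4\Delta .
\]

\step{4} Choose $a$ and $m$.

Let $c_0\le1/2$. If $s\le V$, take $m=T$ and $a^2=c_0\log(\ee V/s)$. Then $K=1$, and with $v=\ee V/s$ we have $\Delta\le c_0\ee\,v^{-1/2}\log v\le2c_0$.

If $s>V$, put $y=(V/s)^{2/3}<1$ and take $a^2=c_0y$ and $m=\lceil Ty\rceil$. We have $y\ge y^3\ge V^2/N^2\ge(\ell\vee1)/T$, where for $\ell=0$ we use $N\le T$. Thus $m$ is admissible and $m\le2Ty$. It follows that $K-1\le1/y$, $K\le2/y$ and $u^2\le2c_0y^2\le1$. Hence $(K-1)u\le\sqrt{2c_0}$ and $\Delta\le2\sqrt2\,\ee c_0\le8c_0$.

In both cases $sa^2=c_0\psi(s,V)$. Choose $c_0$ so that $\sqrt{2c_0}+32c_0\le\epsilon$ and $8c_0\le\gamma/2$. Then Assumption \ref{A4} holds under the null and for every type. If $\ell=T$, then $s\le V$ and there is one block and one segment, so $\tau_i\in\{0,T\}$.

\step{5} Pass to $N$ securities.

Take $N$ independent copies. By Pinsker's inequality or by Step 3, the two joint laws are within $\gamma/2$ in total variation. By Chebyshev's inequality, the number of nonzero types lies in $[s/4,s]$ with probability at least $1-8/s$. Given such types, the specification belongs to $H_1(s,\rho)$ whenever $T\rho^2\le c_0\psi(s,V)/4$. The two errors therefore sum to at least $1-\gamma/2-8/s$. This proves the theorem for $s\ge16/\gamma$.

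If $s<16/\gamma$, then $\psi(s,V)\le(16/\gamma)\log(2\ee N)$. Use no delisting, and give one uniformly chosen security the alpha $a/\sqrt T$, where $a^2=\log(1+\gamma^2N)\ge\gamma^2\log(1+N)$. The $\chi^2$ divergence from the null is $(\ee^{a^2}-1)/N=\gamma^2$, so the total variation distance is at most $\gamma$. Decreasing $c$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\begin{proof}
If $\ell=0$ and $N\le T$, replacing $\ell$ by $1$ enlarges the model and at most doubles $V$ and $\widetilde V_s$. As $\psi(s,\cdot)$ is increasing and $\psi(s,2V)\le2\psi(s,V)$, we may assume $\ell\ge1$.

The constants are fixed in the order $D,C_1,C_2,C_3,C_0$. Generic constants $c,C$ depend only on $(\gamma,M,p,\kappa)$ and on constants already fixed. Since $\kappa T\le n_0\le T$ and $\ell\le L\le2\ell$,
\begin{equation}\label{sizes}
T/\ell\le C(n+1),\qquad\text{and if }n\ge1,\quad nL\asymp T\ \text{ and }\ N/\sqrt n\le CV .
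\end{equation}
We use the decomposition $\E X_{ij}=\mu_{ij}+r_{ij}$ and the numbers $\eta_i^0,\eta_i$ of Lemma \ref{L2}. Lemma \ref{L4} is applied with $\zeta=\gamma/8$, for which its failure probability is at most $\epsilon+\gamma/2$.

Let $\mathcal G_j=\mathcal F_{t_j}$. The votes $(X_{ij})_{i\le N}$ are $\mathcal G_j$-measurable and independent of $\mathcal G_{j-1}$. Put $\nu_i=(n_i+2)\wedge n$. For $2\le j<n$,
\[
\{\nu_i\le j\}=\{\tau_i<t_{j-1}\}\in\mathcal F_{t_{j-1}+\ell}\subset\mathcal G_j .
\]
So $\nu_i$ is a stopping time, although $n_i$ need not be. Votes after $n_i$ are defined from the unrecorded returns and enter only the analysis.

\step{1} Control the size.

If $\delta_i=0$, Hoeffding's inequality and Lemma \ref{L2} give $\Pp(Z_i>z)\le2\ee^{-z^2/2}$, so $\E\exp(Z_i^2/4)\le3$. Under $H_0$, rule \eqref{rule1} thus rejects with probability at most $3/D$.

Next fix $\lambda$ and let $\mathcal N=\{i:\delta_i=0\}$. For $i\in\mathcal N$, write
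\[
W_{i,\nu_i}-1=\sum_{j=1}^nH_{ij}X_{ij},\qquad H_{ij}=\lambda W_{i,j-1}I(W_{i,j-1}<\ee^x,\ \nu_i\ge j),
\]
where $H_{ij}$ is $\mathcal G_{j-1}$-measurable. By induction, $\E W_{i,j\wedge\nu_i}\le\prod_{k\le j}(1+|r_{ik}|)\le\ee^B$. Hence $\E|H_{ij}|\le|\lambda|\ee^B$ and $\E H_{ij}^2\le\lambda^2\ee^{x+B}$. By Lemma \ref{L3}, the martingale $\sum_j\sum_{i\in\mathcal N}H_{ij}(X_{ij}-r_{ij})$ has variance at most $MNx\ee^{x+B}$. Also $\E\sum_j|H_{ij}r_{ij}|\le B|\lambda|\ee^B$. Finally, $|W_{i,n_i}-W_{i,\nu_i}|\le6|\lambda|W_{i,\nu_i}$, because $\nu_i-n_i\le2$ and $|\lambda|\le1/2$. Together these give
\[
\E\Big|\sum_{i\in\mathcal N}(W_{i,n_i}-1)\Big|\le C\sqrt x\,\ee^{x/2}\big(\sqrt N+N/\sqrt n\big).
\]
Since $\sum_x\sqrt x\,\ee^{-x/4}<\infty$, Markov's inequality shows that for large $D$, with probability at least $1-\gamma/3$,
\begin{equation}\label{nullP}
\Big|\sum_{i\in\mathcal N}(W_{i,n_i}-1)\Big|<D\ee^{3x/4}\big(\sqrt N+N/\sqrt n\big)\quad\text{for all }\lambda .
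\end{equation}

Now fix $h$. Put $H_{ij}^h=\xi_{ib}I(\nu_i\ge j)$ for $j\in\mathcal J_b$ and $H_{ij}^h=0$ otherwise, and let $A_h=\sum_{i,j}H_{ij}^h\mu_{ij}$. Then
\[
|Q_h-A_h|\le\Big|\sum_{i,j}H_{ij}^h(X_{ij}-\E X_{ij})\Big|+(B+2)N .
\]
Apply Lemma \ref{L3} conditionally for each $j$. The martingale on the right then exceeds $(D/2)\sqrt{Nn\Omega_h}$ in absolute value with probability at most $2\exp\{-D^2\Omega_h/(8M)\}$. For $\phi_{\rm adp}$, these bounds sum over $h$ to at most $2\sum_{k\ge0}(\ee+k)^{-D^2/(8M)}$. Hence, for either test and large $D$, with probability at least $1-\gamma/3$,
\begin{equation}\label{nullQ}
|Q_h-A_h|<D\big(\sqrt{Nn\Omega_h}+N\big)\quad\text{for all horizons in use}.
\end{equation}
Both \eqref{nullP} and \eqref{nullQ} hold with these probabilities for any $\bm\delta$. Under $H_0$, the set $\mathcal N$ contains all securities and $A_h=0$. Fixing a large $D\ge9/\gamma$ proves (i).

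\step{2} Detect large alphas.

Let $\|\bm\delta\|_0\le s$ and $s_*=s\vee V$, and order the alphas so that $|\delta_{(1)}|\ge|\delta_{(2)}|\ge\cdots$. We show that the power is at least $1-\epsilon-\gamma$ if
\begin{equation}\label{large}
T\delta_{(m)}^2\ge C_3\log(\ee s_*/m)\quad\text{for some }m\le s .
\end{equation}
Among the $m$ largest alphas, a set $\mathcal K$ of at least $m/2$ have the same sign, say positive. Put $x=\lceil C_1\log(\ee s_*/m)\rceil$. By \eqref{sizes}, we can fix $C_1$ so that, whenever $n\ge1$,
\begin{equation}\label{xchoice}
\zeta m\ee^x/2\ge s+2D\ee^{3x/4}\big(\sqrt N+N/\sqrt n\big).
\end{equation}

Suppose first that $n\ge C_2x$, where $C_2\ge4/\kappa$. If $C_3$ is large given $C_2$, then $n\eta_i^2=(nL\delta_i^2)\wedge n\ge C_2x$ for $i\in\mathcal K$. By Lemma \ref{L2}, $\sum_jX_{ij}$ has mean at least $c\sqrt{C_2nx}-B$, with $c$ free of $C_2$, and variance at most $n$. Fix $C_2$ so that $\sum_jX_{ij}\ge2\sqrt{nx}$ with probability at least $1-\zeta$. On this event, for $\lambda=\sqrt{x/n}$,
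\[
\sum_{j=1}^n\log(1+\lambda X_{ij})\ge\lambda\sum_{j=1}^nX_{ij}-n\lambda^2\ge x ,
\]
and therefore $W_{in}\ge\ee^x$. By Lemma \ref{L4}, with probability at least $1-\epsilon-\gamma/2$, at least $\zeta m/2$ members of $\mathcal K$ survive and have $W_{in}\ge\ee^x$. As every $W_{ij}$ is nonnegative, the mispriced securities then contribute at least $\zeta m\ee^x/2-s$ to $P_\lambda$. If \eqref{nullP} also holds, \eqref{xchoice} shows that rule \eqref{rule2} rejects.

Suppose next that $n<C_2x$. By \eqref{sizes}, $N\le V\sqrt{T/\ell}\le Cs_*\sqrt x$, so $\log(\ee N/m)\le C\log(\ee s_*/m)$. For $i\in\mathcal K$ it follows that
\[
T(\eta_i^0)^2=(T\delta_i^2)\wedge T\ge\{(C_3/C)\wedge C_0\}\log(\ee N/m).
\]
By Lemma \ref{L2} and Chebyshev's inequality, $Z_i\ge c\sqrt T\eta_i^0-2B-\zeta^{-1/2}$ with probability at least $1-\zeta$. For large $C_3$ and $C_0$ this gives $\exp(Z_i^2/4)\ge2DN/(\zeta m)$. By Lemma \ref{L4}, rule \eqref{rule1} rejects with probability at least $1-\epsilon-\gamma/2$. We now fix $C_3\ge1$.

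\step{3} Describe the remaining alternatives.

Let $\bar V=V$ for $\phi_s$ and $\bar V=\widetilde V_s$ for $\phi_{\rm adp}$, and write $\psi=\psi(s,\bar V)$. Suppose that $T\|\bm\delta\|^2\ge C_0\psi$ and that \eqref{large} fails. Comparing the sum with an integral gives
\begin{equation}\label{top}
\sum_{m\le v}T\delta_{(m)}^2\le2C_3\,v\log(\ee s_*/v),\qquad 0<v\le s .
\end{equation}
Take $v=s$. If $s\le\bar V$, we get $C_0\le2C_3$, which is false for large $C_0$. So $s>\bar V$ and $s_*=s$. With $y=(\bar V/s)^{2/3}$ we have $\psi=sy=\bar Vy^{-1/2}$, and \eqref{top} gives $y\le2C_3/C_0$.

Also $y^3\ge\ell/T$. By \eqref{sizes}, $1\le ny\le n/2$ for large $C_0$. Let $h$ be the largest power of $3$ not exceeding $ny$. This horizon is in use, and $K\asymp n/h\asymp1/y$. Since $n/h\le3(s^2/N)^{1/3}$, the threshold of either test satisfies
\begin{equation}\label{thr}
D\big(\sqrt{Nn\Omega_h}+N\big)\le C\sqrt n\,\bar V\le C\sqrt h\,\psi .
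\end{equation}

Note that $\log(\ee s/\bar V)\le3y^{-1/2}$. By \eqref{top}, the ranks $m\le\bar V$ contribute at most $6C_3\psi$ to $T\|\bm\delta\|^2$. Every other rank has $T\delta_{(m)}^2\le3C_3/y$. Hence
\[
\sum_i\{(T\delta_i^2)\wedge y^{-1}\}\ge(C_0-6C_3)\psi/(3C_3).
\]
Put $v_i=\sqrt h\,\eta_i$ and $\Gamma=\sum_iv_i(v_i\wedge1)$. Since $v_i^2\wedge1=(hL\delta_i^2)\wedge1$ and $hL\asymp Ty$, we obtain, for large $C_0$,
\begin{equation}\label{energy}
K\Gamma\ge cC_0\psi,\qquad K\ge cC_0,\qquad s/K\asymp\psi\ge1 .
\end{equation}

\step{4} Bound the momentum profit from below.

Let $u_{ib}=\sum_{j\in\mathcal J_b}\mu_{ij}$, so that $|u_{ib}|\le C\sqrt h\,v_i$. Let $\chi_{ib}=I\{\nu_i>2h(b-1)\}$, which is $\mathcal G_{2h(b-1)}$-measurable. In round $b$, security $i$ contributes $\chi_{ib}\xi_{ib}u_{ib}$ to $A_h$, unless $\nu_i$ falls strictly inside that round. That happens in at most one round, where the discrepancy is at most $|u_{ib}|$.

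By Lemma \ref{L1}, $\E\xi_{ib}=\bar\mu_{ib}+\bar r_{ib}$, where $\bar\mu_{ib}$ is $\Psi_h$ evaluated at the $\mu_{ij}$ of the first half of the round, and $\sum_b|\bar r_{ib}|\le B$. Every product $u_{ib}\bar\mu_{ib}$ is nonnegative. For rounds inside the run of Lemma \ref{L2}, it is at least $c\sqrt h\,v_i(v_i\wedge1)$. For large $K$ there are at least $\kappa K/2$ such rounds. A survivor has $\chi_{ib}=1$ in every round. Therefore
\[
h^{-1/2}A_h\ge cK\sum_{i:\,\tau_i=T}v_i(v_i\wedge1)-C\sum_iv_i-|U|,
\]
where $U=h^{-1/2}\sum_b\sum_i\chi_{ib}u_{ib}(\xi_{ib}-\E\xi_{ib})$. This is a martingale in $b$, and Lemma \ref{L3} gives $\E U^2\le CK\sum_iv_i^2$. At most $s$ of the $v_i$ are nonzero. Separating $v_i\le1$ from $v_i>1$ gives
\[
\sum_iv_i\le\sqrt{s\Gamma}+\Gamma,\qquad\sum_iv_i^2\le\Gamma+\Gamma^2 .
\]
By Lemma \ref{L4} and Chebyshev's inequality, with probability at least $1-\epsilon-2\gamma/3$,
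\[
h^{-1/2}A_h\ge K\Gamma\left[c-C\left\{\Big(\frac{s/K}{K\Gamma}\Big)^{1/2}+(K\Gamma)^{-1/2}+K^{-1/2}\right\}\right].
\]
By \eqref{energy}, the expression in braces is at most $C/\sqrt{C_0}$. So $A_h\ge cC_0\sqrt h\,\psi$ for large $C_0$, and by \eqref{thr} this exceeds twice the threshold. If \eqref{nullQ} also holds, rule \eqref{rule3} rejects. The total failure probability is at most $\epsilon+\gamma$, which proves (ii) and (iii).
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

\begin{proof}
Put $s=N^{1-\vartheta}$ and $a^2=2r\log N$. For one security, let
\[
\Lambda_t=\exp\Big(aT^{-1/2}\sum_{k\le t}R_k-\frac{a^2t}{2T}\Big).
\]
Choose $r'>0$ strictly between $r$ and $r^*$, and put $A=N^{r'}$.

\step{1} Suppose that $r<r^*$.

Under the alternative, give each security independently the alpha $a/\sqrt T$ with probability $\pi=2s/N$, and alpha zero otherwise. At least $s$ securities are mispriced with probability tending to one. For either type, $\max_t\log\Lambda_t\le r\log N+O_p(\sqrt{\log N})$. So $\Lambda_t$ reaches $A$ with probability $o(1)$.

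If $r^*=2\vartheta-1$, then $\omega>0$ and hence $a^2/T\to0$. Delist a mispriced security immediately after the first date at which $\Lambda_t\ge A$. Under the null, copy the resulting conditional exit probability, as in Step 2 of the proof of Theorem \ref{T1}. An exit requires $\Lambda_t$ to reach $A$, so all exit probabilities are $o(1)$. Let $\pi_t$ be the conditional probability of being mispriced, given the first $t$ returns and $\tau>t$. Then $\pi_t\le2\pi A$, and $\E\{\pi_tI(\tau>t)\}\le\pi$ under the mixture. The chain rule gives
\[
N\KL(\Pi_1,\Pi_0)\le N(\ee^{a^2/T}-1)\sum_{t=0}^{T-1}\E\{\pi_t^2I(\tau>t)\}\le N^{1-2\vartheta+r'+o(1)}\to0 .
\]

If instead $r^*=\vartheta-\omega/2$, use only the rules \eqref{thin}, with $q_t=1-\pi+\pi\Lambda_t$ and $J=\lceil T/\ell\rceil$ segments. As before, $\Pi_0=\Pi_1$. If $\Lambda_t$ never reaches $A$, each probability in \eqref{thin} is at most $2\pi A$ times the absolute increment of $\log\Lambda_t$ over the segment. For either type, these absolute increments have total expectation at most $a\sqrt J+a^2$. Every exit probability is thus at most $o(1)+N^{-\vartheta+r'+\omega/2+o(1)}\to0$.

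In both cases Assumption \ref{A4} holds for large $N$, and the total variation distance between the joint laws tends to zero.

\step{2} Suppose that $r>r^*$.

We describe a test against positive alphas and run it on both the returns and their negatives. Let $s'\ge s$ securities be mispriced. By symmetry, assume that at least half of them have positive alpha. Each of those has $\log\Lambda_T\sim N(a^2/2,a^2)$, so $\Pp(\Lambda_T<A)\le N^{-c}$. Apply Lemma \ref{L4} with $\zeta=1/\log N$. With probability at least $1-\epsilon-o(1)$, at least $\zeta s'/2$ mispriced securities survive and have $\Lambda_T\ge A$.

If $\omega=0$, then $r'>\vartheta$. Under the null, the expected number of securities with $\Lambda_T\ge A$ is at most $N/A=o(\zeta s)$. It suffices to reject when at least $\zeta s/2$ survivors have $\Lambda_T\ge A$.

If $\omega>0$, let $W_{it}$ be the process $\Lambda_t$ of security $i$, frozen when it first reaches $[A,\infty)$. Reject when $\sum_i(W_{i,\tau_i}-1)\ge\zeta sA/4$. On the event above, the mispriced securities contribute at least $\zeta s'A/2-s'\ge\zeta sA/3$. It remains to show that the securities in $\mathcal N=\{i:\delta_i=0\}$ contribute $o_p(\zeta sA)$, uniformly under both hypotheses.

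The date $\nu_i=(\tau_i+\ell)\wedge T$ is a stopping time. For $i\in\mathcal N$, the processes $W_{i,t\wedge\nu_i}$ are orthogonal martingales with mean one and variance at most $T(\ee^{a^2/T}-1)A=O(A\log N)$. Hence $\sum_{\mathcal N}(W_{i,\nu_i}-1)=O_p(\sqrt{NA\log N})$.

Apply the maximal inequality for Gaussian random walks to the $N\lceil T/\ell\rceil=N^{O(1)}$ pairs of a security and a segment of at most $\ell$ dates. With probability tending to one, every $\log\Lambda_t$ with $i\in\mathcal N$ moves by $O(\sqrt{\ell/T}\log N)=o(1)$ over any $\ell$ dates. On that event,
\[
\sum_{i\in\mathcal N}|W_{i,\tau_i}-W_{i,\nu_i}|\le N^{-\omega/2+o(1)}\sum_{i\in\mathcal N}W_{i,\nu_i}=O_p(N^{1-\omega/2+o(1)}).
\]
The first of these two bounds is $o_p(\zeta sA)$ because $r'>2\vartheta-1$, and the second because $r'>\vartheta-\omega/2$.
\end{proof}

\subsection{Some Auxiliary Facts}

\begin{lemma}\label{L1}
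For odd $h$, let $\Psi_h(m_1,\dots,m_h)$ be the mean of the majority of $h$ independent signs with means $m_1,\dots,m_h$. Then $\Psi_h$ is odd, all its partial derivatives lie in $[0,1]$, and $\Psi_h(x,\dots,x)\asymp(\sqrt h\,x)\wedge1$ for $0\le x\le1$, with absolute constants.
\end{lemma}

\begin{proof}
Oddness follows by flipping all signs. Each partial derivative is the probability that the other $h-1$ signs tie. Along the diagonal the derivative is therefore
\[
h\binom{h-1}{(h-1)/2}2^{1-h}(1-x^2)^{(h-1)/2}.
\]
This is at most $C\sqrt h$, and it is at least $c\sqrt h$ for $x\le h^{-1/2}$. The claim follows because $\Psi_h$ is nondecreasing and bounded by one.
\end{proof}

\begin{lemma}\label{L2}
Suppose Assumptions \ref{A1}--\ref{A3} hold. Put $\eta_i^0=|\delta_i|\wedge1$ and $\eta_i=(\sqrt L|\delta_i|)\wedge1$. Then $\E S_{ik}=\mu_{ik}^0+r_{ik}^0$ and $\E X_{ij}=\mu_{ij}+r_{ij}$, where:
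\begin{enumerate}
\item[(i)] $\sum_k|r_{ik}^0|\le B$ and $\sum_j|r_{ij}|\le B$;
\item[(ii)] $\delta_i\mu_{ik}^0\ge0$, $\delta_i\mu_{ij}\ge0$, $|\mu_{ik}^0|\le C\eta_i^0$ and $|\mu_{ij}|\le C\eta_i$;
\item[(iii)] $|\mu_{ik}^0|\ge c\eta_i^0$ on a run of at least $\kappa T$ consecutive $k$, and $|\mu_{ij}|\ge c\eta_i$ on a run of at least $\kappa n-2$ consecutive $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma_i^{-1}\sum_{t\in I_k}w_tR_{it}=\delta_i\bar g_{ik}+b_{ik}+\bar e_{ik}$, where $\bar g_{ik}$ and $\bar e_{ik}$ are the weighted averages of $g_{it}$ and $e_{it}/\sigma_i$. Because the weights annihilate the factors,
\[
b_{ik}=\sigma_i^{-1}\sum_{t\in I_k}w_t(\bm\beta_{it}-\bm\beta_{i,\min I_k})'\bm f_t,\qquad\text{so}\qquad\sum_k|b_{ik}|\le M^2 .
\]
Some weight is at least $1/p$, so $\bar e_{ik}$ has a symmetric density bounded by $pM$. Thus $F_{ik}(x)=\E\sgn(x+\bar e_{ik})=\sgn(x)\Pp(|\bar e_{ik}|\le|x|)$ is odd, nondecreasing and $2pM$-Lipschitz.

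With probability at least $(pM)^{1-p}$, the standardized errors at the dates other than that of the largest weight all lie in $[-1/(2p),1/(2p)]$. Let $0\le x\le1/(2p)$. On that event, $|\bar e_{ik}|\le x$ holds when the remaining standardized error falls in a certain subinterval of $[-1,1]$ of length at least $2x$. By monotonicity, $F_{ik}(x)\asymp x\wedge1$ for all $x\ge0$.

The claims for $S_{ik}$ follow with $\mu_{ik}^0=F_{ik}(\delta_i\bar g_{ik})$. The run consists of the regular cells inside the interval of Assumption \ref{A3}(ii). For the votes, let $\mu_{ij}$ be $\Psi_L$ evaluated at the corresponding $\mu_{ik}^0$, and apply Lemma \ref{L1}. The run of cells contains at least $\kappa T/L-2\ge\kappa n-2$ complete groups.
\end{proof}

\begin{lemma}\label{L3}
Suppose Assumption \ref{A2} holds. If $Y_i\in[-1,1]$ is a function of $(e_{i1},\dots,e_{iT})$ for each $i$, then for every $\bm c\in\mathbb R^N$,
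\[
\E\exp\Big\{\sum_ic_i(Y_i-\E Y_i)\Big\}\le\exp(M\|\bm c\|^2/2),\qquad\operatorname{Var}\Big(\sum_ic_iY_i\Big)\le M\|\bm c\|^2 .
\]
\end{lemma}

\begin{proof}
Assumption \ref{A2}(iii) extends to functions $F_i(e_{i1},\dots,e_{iT})$. To see this, apply it to the last date given the earlier ones, and continue by induction with the functions $\{\E(F_i^M\mid e_{i1},\dots,e_{i,T-1})\}^{1/M}$. Take $F_i=\exp\{c_i(Y_i-\E Y_i)\}$ and use Hoeffding's lemma to get the first bound. The second follows by replacing $\bm c$ with $z\bm c$ and letting $z\to0$.
\end{proof}

\begin{lemma}\label{L4}
Let $\zeta\in(0,1)$ and $c_i\ge0$, and let the events $E_i$ satisfy $\Pp(E_i)\ge1-\epsilon-\zeta$. Whatever their dependence, $\sum_ic_iI(E_i)\ge\zeta\sum_ic_i$ except with probability at most $(\epsilon+\zeta)/(1-\zeta)$.
\end{lemma}

\begin{proof}
Apply Markov's inequality to $\sum_ic_i\{1-I(E_i)\}$.
\end{proof}

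\begin{thebibliography}{99}\small

\bibitem[Baraud(2002)]{Baraud} Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 577--606.

\bibitem[Brown et~al.(1992)]{BGIR} Brown, S. J., Goetzmann, W., Ibbotson, R. G. and Ross, S. A. (1992). Survivorship bias in performance studies. \emph{Review of Financial Studies} 5, 553--580.

\bibitem[Brown et~al.(1995)]{BGR} Brown, S. J., Goetzmann, W. N. and Ross, S. A. (1995). Survival. \emph{Journal of Finance} 50, 853--873.

\bibitem[Canonne et~al.(2025)]{CGWY} Canonne, C. L., Gouleakis, T., Wang, Y. and Yang, J. Q. (2025). Gaussian mean testing under truncation. arXiv:2504.04682.

\bibitem[Chen et~al.(2015)]{CDP} Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics} 280, 643--689.

\bibitem[Cleve and Impagliazzo(1993)]{CI} Cleve, R. and Impagliazzo, R. (1993). Martingales, collective coin flipping and discrete control processes. Manuscript.

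\bibitem[Collier et~al.(2017)]{CCT} Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics} 45, 923--958.

\bibitem[Conrad and Kaul(1998)]{CK} Conrad, J. and Kaul, G. (1998). An anatomy of trading strategies. \emph{Review of Financial Studies} 11, 489--519.

\bibitem[Donoho and Jin(2004)]{DJ} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics} 32, 962--994.

\bibitem[Feng et~al.(2022)]{FLLM} Feng, L., Lan, W., Liu, B. and Ma, Y. (2022). High-dimensional test for alpha in linear factor pricing models with sparse alternatives. \emph{Journal of Econometrics} 229, 152--175.

\bibitem[Feng et~al.(2026)]{FMW} Feng, L., Ma, H. and Wang, Z. (2026). Testing alpha in high-dimensional conditional time-varying factor models with dependent observations. arXiv:2604.13772.

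\bibitem[Gagliardini et~al.(2016)]{GOS} Gagliardini, P., Ossola, E. and Scaillet, O. (2016). Time-varying risk premium in large cross-sectional equity data sets. \emph{Econometrica} 84, 985--1046.

\bibitem[Gibbons et~al.(1989)]{GRS} Gibbons, M. R., Ross, S. A. and Shanken, J. (1989). A test of the efficiency of a given portfolio. \emph{Econometrica} 57, 1121--1152.

\bibitem[Gungor and Luger(2013)]{GL} Gungor, S. and Luger, R. (2013). Testing linear factor pricing models with large cross sections: A distribution-free approach. \emph{Journal of Business \& Economic Statistics} 31, 66--77.

\bibitem[Ingster(1997)]{Ingster} Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics} 6, 47--69.

\bibitem[Linnainmaa(2013)]{Linn} Linnainmaa, J. T. (2013). Reverse survivorship bias. \emph{Journal of Finance} 68, 789--813.

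\bibitem[Ma, Feng and Wang(2023)]{MFW} Ma, H., Feng, L. and Wang, Z. (2023). Adaptive testing for alphas in conditional factor models with high dimensional assets. arXiv:2307.09397.

\bibitem[Ma, Lan, Su and Tsai(2020)]{MLST} Ma, S., Lan, W., Su, L. and Tsai, C.-L. (2020). Testing alphas in conditional time-varying factor models with high-dimensional assets. \emph{Journal of Business \& Economic Statistics} 38, 214--227.

\bibitem[Ma, Verchand et~al.(2024)]{MVBWS} Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

\bibitem[Moskowitz et~al.(2012)]{MOP} Moskowitz, T. J., Ooi, Y. H. and Pedersen, L. H. (2012). Time series momentum. \emph{Journal of Financial Economics} 104, 228--250.

\bibitem[Pesaran and Yamagata(2024)]{PY} Pesaran, M. H. and Yamagata, T. (2024). Testing for alpha in linear factor pricing models with a large number of securities. \emph{Journal of Financial Econometrics} 22, 407--460.

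\bibitem[Robins and Ritov(1997)]{RR} Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.

\bibitem[Shumway(1997)]{Shumway} Shumway, T. (1997). The delisting bias in CRSP data. \emph{Journal of Finance} 52, 327--340.

\bibitem[Tsiatis(1975)]{Tsiatis} Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences} 72, 20--22.

\bibitem[Wald(1945)]{Wald} Wald, A. (1945). Sequential tests of statistical hypotheses. \emph{Annals of Mathematical Statistics} 16, 117--186.

\bibitem[Zhao et~al.(2026)]{ZMF} Zhao, P., Ma, H. and Feng, L. (2026). High dimensional alpha test for linear factor pricing model with $L_q$-norm. arXiv:2603.29764.

\bibitem[Zhao and Wang(2026)]{ZW} Zhao, P. and Wang, H. (2026). Robust spatial-sign-based testing of high-dimensional alpha in conditional factor models. arXiv:2604.12252.

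\end{thebibliography}

\end{document}
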